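# Adversarial Generalized Kernelized Bandits: A Width Inequality for Lifted Kernels and Minimax Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in *generalized kernelized bandits* (GKBs) when an adversary selects a new function $f_t$ from a reproducing kernel Hilbert space at every round, and the expected reward is $\mu(f_t(x))$ for a non-linear link $\mu$. We propose an algorithm, `Lift-EXP`, and analyze it through a new inequality showing that analytic links preserve the polynomial decay rate of Kolmogorov widths. For every exponential family and every kernel with information gain $\gamma_T=O(T^\alpha)$, the regret on polynomially many decisions is $T^{(1+\alpha)/2}\exp(O((\log T)^{1/(2-\alpha)}))$. Thus, neither the adversary nor the link increases the regret exponent. For the logistic link, we prove a matching lower bound, subpolynomial factor included. We also locate the smoothness of the link at which the exponent jumps to $1$.

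In high dimension the picture is reversed. For logistic bandits on the unit ball of $\mathbb R^d$, with slopes of norm at most $B$ and free intercepts, the minimax regret at polynomial horizons is $\Theta(T\tanh(B/4)^{\log T/\log d})$. The non-linearity index $\kappa$, a lower-order term in the stochastic problem, enters the *exponent* of $d$. On non-convex decision sets, the regret can remain linear for $\exp(d^{\Omega(1)})$ rounds even when $\kappa<6$.

**Keywords:** Adversarial bandits, generalized linear bandits, kernelized bandits, Kolmogorov widths

## 1 Introduction

*Linear bandits* tolerate arbitrary changes of their parameter: regret $\widetilde O(d\sqrt T)$ against the best fixed decision is achievable even when an adversary picks the parameter anew at each round (Bubeck et al., 2012). *Kernelized bandits* (KBs) share this property, since the stochastic rate $\widetilde O(\sqrt{\gamma_TT})$ is attained against an adversary (Iwazaki, 2026; Zhang et al., 2026; see also Chatterji et al., 2019). In both cases, an average of admissible reward functions is again admissible.

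Binary and count rewards call for a non-linear link $\mu$. This leads to *generalized linear bandits* (GLBs, Filippi et al., 2010) and to the *generalized kernelized bandits* (GKBs) of Metelli et al. (2025), which contain both GLBs and KBs. For a fixed unknown function, Metelli et al. (2025) prove regret $\widetilde O(\gamma_T\sqrt{T/\kappa_*}+\kappa\gamma_T^2)$. Here $1/\kappa_*$ is the slope of $\mu$ at the optimal decision, and $1/\kappa$ is its smallest slope over the decision set. As in GLBs (Faury et al., 2020; Abeille et al., 2021), the link is harmful only in a lower-order term.

In this work, we ask what the link costs when the function is *not* fixed. The question arises already when each round serves a different user with unobserved tastes, as in the mixed logit model (McFadden and Train, 2000). An average of functions $\mu\circ f_t$ is not of the form $\mu\circ f$, so there is no single function to estimate.

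The closest earlier work is that of Han et al. (2021). They consider choosing $K$ out of $N$ items with a non-polynomial link, and prove minimax regret $\Theta_K(\sqrt{N^KT})$ for fixed $K$. This shows that the link can matter. It leaves open what is achievable for kernels, how $\kappa$ enters, and how long it takes to reach a constant accuracy. Foster et al. (2022) show that adversarial regret is governed by the convex hull of the model class, whose complexity remains to be determined here. Corruption-robust GLB algorithms (e.g., Kim et al., 2026) pay for the total deviation from one fixed model, which can be linear in $T$ in our setting.

**Outline and Contributions.** Our results are the following (see also Table 1).

- In Sections 3 and 4, we formulate adversarial GKBs, associate a *lifted kernel* with them, and present `Lift-EXP`.
- In Section 5, we prove that lifting preserves the decay rate of Kolmogorov widths, up to an explicit subpolynomial factor (Theorem 3).
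- In Section 6, we bound the regret for every exponential family and every kernel with polynomial information gain (Theorem 5). We prove a matching lower bound (Theorem 6) and find the smoothness threshold of the link (Theorem 7).
- In Section 7, we determine the minimax regret of adversarial logistic bandits on the ball (Theorem 8). We then show that a finite decision set can be superpolynomially harder than its convex hull (Theorem 10).

All our lower bounds use i.i.d. functions $f_t$, so they also apply to a fixed population of users.

| Decision set | Identity link, bounded rewards | Logistic link (this work) |
|---|---|---|
| poly$(T)$ points, $\gamma_T=O(T^\alpha)$ | $\widetilde O(T^{(1+\alpha)/2})$ | $T^{(1+\alpha)/2}\exp\big(\Theta((\log T)^{1/(2-\alpha)})\big)$ |
| Unit ball of $\mathbb R^d$, $T=\mathrm{poly}(d)$ | $\widetilde O(d\sqrt T)$ | $\Theta\big(T\tanh(B/4)^{\log T/\log d}\big)$ |
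| Finite subset of $\mathbb R^d$, $\lvert f_t\rvert\le1$ | $\widetilde O(d\sqrt T)$ | $\Omega(T)$ for $T\le\exp(cd^{1/9})$ |

*Table 1: Worst-case adversarial regret.*

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless a subscript or the text says otherwise. The logistic function is $\sigma(z)=1/(1+e^{-z})$, and $\sigma_0=\sigma-1/2$. For a link $\mu$, we write $a_j(b)=\mu^{(j)}(b)/j!$.

**Kernels and Information Gain.** Let $k$ be a kernel on $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi$. The maximal information gain is $\gamma_t=\sup\frac12\log\det(I+K)$, where $K$ ranges over the Gram matrices of $t$ decisions, repetitions allowed.

**Widths.** A subset of a Hilbert space is *$(N,\epsilon)$-flat* if it lies within distance $\epsilon$ of a subspace of dimension at most $N$.

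**Tensor Powers.** For $\psi\in\mathcal H$ with $\|\psi\|<1$, let $\mathsf E(\psi)=(\psi^{\otimes j})_{j\ge0}\in\bigoplus_{j\ge0}\mathcal H^{\otimes j}$. Then $\langle\mathsf E(\psi),\mathsf E(\psi')\rangle=1/(1-\langle\psi,\psi'\rangle)$. If $\psi=\sum_l\psi_le_l$ for an orthonormal system $(e_l)$, then $\mathsf E(\psi)$ has coordinates
$$\sqrt{|\mathbf n|!/\mathbf n!}\;\prod_l\psi_l^{n_l}\tag{1}$$
in an orthonormal system indexed by the finitely supported multi-indices $\mathbf n$.

## 3 Adversarial Generalized Kernelized Bandits

### 3.1 Problem Formulation

**Setting.** An adversary fixes $f_1,\dots,f_T\in\mathcal H$. At round $t$, the learner selects $x_t\in\mathcal X$ and observes a reward $y_t$ with conditional mean $\mu(f_t(x_t))$. The *logistic model* has $\mu=\sigma$ and Bernoulli rewards.

**Regret.** The performance measure is
$$\mathrm{Reg}_T=\sup_{x\in\mathcal X}\sum_{t=1}^T\mu(f_t(x))-\mathbb E\sum_{t=1}^T\mu(f_t(x_t)).$$
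The minimax regret is its infimum over learners of the supremum over sequences. A constant sequence gives a stochastic GKB.

**Assumptions.** In Sections 3–6, the constants below are known to the learner.

**Assumption 1 (Bounded Norms).** $k(x,x)\le1$ for all $x$, and $\|f_t\|\le B$ for all $t$.

**Assumption 2 (Information Gain).** There are $G>0$ and $\alpha\in(0,1)$ such that $\gamma_t\le Gt^\alpha$ for all $t\ge1$.

**Assumption 3 (Analytic Link).** The link $\mu$ is holomorphic and bounded by $A$ on the complex $R$-neighborhood of $[-B,B]$. Moreover, $\mathbb E[e^{|y_t|/A}]\le2$, conditionally on the past and on $x_t$.

Assumption 3 holds, for some $A$ and $R$, for every canonical exponential family whose natural parameter space contains $[-B,B]$ in its interior. In the logistic model, we can take $A=2$ and $R=\pi/2$ (Lemma 12). Throughout, we set
$$a=\frac{2\alpha}{1-\alpha},\qquad s=\frac1a,\qquad\Lambda=G\,(B/R)^{2\alpha}.$$

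### 3.2 Problem Characterization

**From Information Gain to Widths.** We use Assumption 2 only through the next lemma.

**Lemma 1.** *For every $r>0$, the set $\phi(\mathcal X)$ is $(n(r),r)$-flat, where $n(r)=(8G)^{1/(1-\alpha)}r^{-a}$. Its $r$-separated subsets have at most $(1+4/r)^{n(r/4)}$ points.*

**The Lifted Kernel.** Let $L=2B/R$. Take a maximal set of *centers* in $\mathcal X$ whose features are $1/(8L)$-separated, and let $c(x)$ be a center nearest to $x$. By Lemma 1, the number $M$ of centers satisfies
$$\log M\le C_\alpha\Lambda^{1/(1-\alpha)}\log(1+64B/R).\tag{2}$$
Let $\psi(x)=L(\phi(x)-\phi(c(x)))$, so that $\|\psi(x)\|\le1/8$. With $(e_c)$ the canonical basis of $\mathbb R^M$, define
$$\Phi(x)=e_{c(x)}\otimes\mathsf E(\psi(x)),\qquad\langle\Phi(x),\Phi(x')\rangle=\frac{\mathbb 1\{c(x)=c(x')\}}{1-\langle\psi(x),\psi(x')\rangle}.\tag{3}$$
This is a localized form of the kernel that Shalev-Shwartz et al. (2011) use to approximate sigmoids. Localization makes the representation exact.

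**Lemma 2.** *If $\|f\|\le B$, there is $w$ with $\|w\|\le2A\sqrt M$ such that $\mu(f(x))=\langle w,\Phi(x)\rangle$ for all $x\in\mathcal X$.*

## 4 `Lift-EXP`: Algorithm

Let $2\le|\mathcal X|<\infty$. `Lift-EXP` runs exponential weights on the lifted features (3). The ridge estimate with a bias correction follows Iwazaki (2026) and Zhang et al. (2026), and we claim no novelty for this step. For a distribution $\pi$ on $\mathcal X$, let $\Sigma_\pi=\mathbb E_{x\sim\pi}[\Phi(x)\Phi(x)^\top]$ and $V_\pi=\Sigma_\pi+\lambda I$, as operators on the span of $\Phi(\mathcal X)$.

> **Algorithm 1: `Lift-EXP`.**
>
> **Input:** features $\Phi$; parameters $N,\epsilon,W,A,T$.
>
> Set $\lambda=\epsilon^2/N$, $\eta=A^{-1}\sqrt{\log|\mathcal X|/(NT)}$, and $\xi=\min\{1/2,4\eta AN\}$. Let $\pi_0$ maximize $\log\det V_\pi$.
>
> For $t=1,\dots,T$:
> 1. Let $\nu_t(x)\propto\exp(\eta\sum_{t'<t}\widehat g_{t'}(x))$, $\pi_t=(1-\xi)\nu_t+\xi\pi_0$, and $V_t=V_{\pi_t}$.
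> 2. Play $x_t\sim\pi_t$ and observe $y_t$.
> 3. Let $u_t(x)=W\sqrt\lambda\,\|\Phi(x)\|_{V_t^{-1}}$ and $\widehat g_t(x)=\langle\Phi(x),V_t^{-1}\Phi(x_t)\rangle\,y_t+u_t(x)$.

Only the Gram matrix in (3) is needed. Once $\pi_0$ has been computed, a round takes $O(|\mathcal X|^3)$ operations.

## 5 `Lift-EXP`: Challenges and New Technical Tools

### 5.1 Limitations of Existing Approximation Arguments

**Truncating the Degree.** One could project $\phi$ onto $n(\epsilon)$ dimensions and replace $\mu$ by a polynomial of degree $p\approx\log(1/\epsilon)$. This produces $\binom{n(\epsilon)+p}{p}$ features, which is superpolynomial in $1/\epsilon$.

**Treating the Remainder as Misspecification.** With $N$ features, a uniform error $\epsilon$ can cost $\epsilon\sqrt N$ per round, up to logarithms (Lattimore et al., 2020). To avoid this amplification, we need the remainder to be small in a Hilbert norm. Lemma 2 provides such a norm, so it remains to bound the widths of the lifted features.

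### 5.2 A Width Inequality for Lifted Kernels

**Theorem 3 (Lifted Widths).** *Let $a,D>0$. Let $\Psi$ be a subset of the ball of radius $1/8$ of a Hilbert space, and suppose that $\Psi$ is $(Dr^{-a},r)$-flat for all $r\in(0,1]$. Then, for all $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, the set $\mathsf E(\Psi)$ is $(N,2\epsilon)$-flat with*
$$N=\epsilon^{-a(1+4\delta)}\exp\big(C_aD\,\delta^{-1-a/2}\big).$$

Thus, all tensor powers together have the same width exponent as the first one. The proof encloses $\Psi$ in an ellipsoid that depends on $\delta$, and counts the large semi-axes of the lifted ellipsoid.

**Related Inequalities.** Cohen and DeVore (2016) show that holomorphic maps between Banach spaces turn widths of order $n^{-s}$ into widths of order $n^{-s'}$ for every $s'<s-1$. That loss would change the regret exponent, and the bound is void for $\alpha\ge1/3$. Theorem 3 has no loss in the exponent for the map $\mathsf E$. The counting step is Rankin's trick, which is standard in sparse polynomial approximation (Cohen et al., 2010).

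## 6 `Lift-EXP`: Regret Analysis

We first express the regret of Algorithm 1 in terms of widths.

**Lemma 4.** *Let $\Phi$ be any feature map such that $\Phi(\mathcal X)$ is $(N,\epsilon)$-flat, with $N\ge1$ and $\epsilon>0$. Suppose that, given the past and $x_t$, the feedback satisfies $\mathbb E[y_t]=g_t(x_t)$ and $\mathbb E[e^{|y_t|/A}]\le2$, where $g_t=\langle w_t,\Phi\rangle$ and $\|w_t\|\le W$. Then Algorithm 1 satisfies*
$$\max_x\sum_tg_t(x)-\mathbb E\sum_tg_t(x_t)\le C\big(A\sqrt{TN\log|\mathcal X|}+W\epsilon T\big).$$

**Theorem 5 (Regret Bound of `Lift-EXP`).** *Under Assumptions 1–3, for all $T\ge2$ and $\delta\in(0,1/2]$, `Lift-EXP` with suitable parameters satisfies*
$$\mathrm{Reg}_T\le CA\sqrt{M\log|\mathcal X|}\;T^{\frac{1+\alpha}2+2\alpha\delta}\exp\big(C_\alpha(\Lambda/\delta)^{\frac1{1-\alpha}}\big).\tag{4}$$
*In particular, for $T\ge T_0(\alpha,G,B,R,A)$ and a suitable $\delta$,*
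$$\mathrm{Reg}_T\le T^{\frac{1+\alpha}2}\exp\big(C_\alpha(\Lambda\log T)^{\frac1{2-\alpha}}\big)\sqrt{\log|\mathcal X|}.$$

**Discussion for KBs and GKBs.** Suppose that $\mathcal X\subset\mathbb R^d$ is compact and $\phi$ is non-constant and Hölder continuous. A net of $T^{O(1)}$ points then gives regret $T^{(1+\alpha)/2+o(1)}$. For every such kernel, Ma and Scarlett (2026) prove the lower bound $\Omega(\sqrt{T\gamma_T/\log T})$ with a fixed function, the identity link and Gaussian noise. Hence, kernel by kernel, the exponent $\limsup_T\log\mathrm{Reg}_T/\log T$ of the adversarial GKB is no larger than that of the stochastic KB. For Sobolev spaces, this could also be derived from their closure under composition. A general RKHS has no such closure.

For an arbitrary $\mathcal X$, Lemma 1 supplies an $\epsilon$-net of log-size $\widetilde O(\epsilon^{-a})$. The same proof gives regret $T^{o(1)}(\epsilon^{-a}\sqrt T+\epsilon T)$, which is $T^{1/2+\alpha/(1+\alpha)+o(1)}$ for the best $\epsilon$. This exponent is below the exponent $1/2+\alpha$ of $\gamma_T\sqrt T$.

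**Lower Bound.** Let $\mathfrak R_T$ be the largest minimax regret over all kernels and decision sets with $|\mathcal X|\le T^2$, under Assumptions 1 and 2. The subpolynomial factor in Theorem 5 is the correct one.

**Theorem 6 (Minimax Regret).** *In the logistic model, for $T\ge T_0(\alpha,G,B)$,*
$$c_\alpha\big(GB^{2\alpha}\log T\big)^{\frac1{2-\alpha}}\le\log\frac{\mathfrak R_T}{T^{(1+\alpha)/2}}\le C_\alpha\big(GB^{2\alpha}\log T\big)^{\frac1{2-\alpha}}.$$

In particular, no algorithm achieves $\sqrt{\gamma_TT}\,\mathrm{polylog}(T)$ on all of these instances.

**The Role of Analyticity.** The stochastic analysis of Metelli et al. (2025) controls the link through self-concordance, $|\ddot\mu|\le R_s\dot\mu$. Against an adversary, this property is insufficient, and so is infinite differentiability. For $\beta>1$, we say that a real link has *Gevrey index $\beta$* if
$$\mu(z)=m_0+m_1z+\int e^{i\omega z}\varrho(d\omega),\qquad\int e^{|\omega|^{1/\beta}}|\varrho|(d\omega)<\infty,$$
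for real $m_0,m_1$ and a complex measure $\varrho$.

**Theorem 7 (Smoothness Threshold).** *Consider Bernoulli rewards with $B=1$ and $\mu([-1,1])\subset(0,1)$, and drop Assumption 3. Let $\beta^*=(1+\alpha)/(2\alpha)$.*

1. *If $1<\beta<\beta^*$, every link of Gevrey index $\beta$ has $\mathfrak R_T\le T^{(1+\alpha)/2+o(1)}$.*
2. *If $\beta>\beta^*$, some link of Gevrey index $\beta$ with $1/8\le\dot\mu\le3/8$ and $|\ddot\mu|\le\dot\mu$ has $\mathfrak R_T=T^{1-o(1)}$.*

## 7 Logistic Bandits in High Dimension

Section 6 fixes the complexity of the kernel and lets $T$ grow. We now turn to GLBs with a horizon polynomial in the dimension. In the logistic model with a fixed parameter, the regret is $\widetilde O(d\sqrt T+\kappa d^2)$, up to polynomial factors in the parameter norm (Faury et al., 2020). In this section, $\kappa$ is the supremum of $1/\dot\sigma(f(x))$ over admissible functions and decisions.

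**The Euclidean Ball.** Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $f_t(x)=b_t+\theta_t^\top x$ with $\|\theta_t\|\le B$ and $|b_t|\le B_0$. Denote the minimax regret by $\mathfrak R(T,d)$.

**Theorem 8 (Minimax Regret on the Ball).** *Fix $B,\tau>0$, and let $q=\tanh(B/4)$ and $T=\lceil d^\tau\rceil$. If $B_0=\infty$, then*
$$\frac{q^{\tau+1}}{16}\le\liminf_{d\to\infty}\frac{\mathfrak R(T,d)}T\le\limsup_{d\to\infty}\frac{\mathfrak R(T,d)}T\le\frac{2q^{\tau-1}}{1-q}.$$
*If $B\le B_0<\infty$, the same holds with $q^{2\tau+3}/32$ on the left.*

With free intercepts, reaching average regret $\epsilon$ therefore takes $d^\tau$ rounds, where
$$\tau=\frac{\log(1/\epsilon)}{\log\coth(B/4)}+O_B(1).$$

For $B_0=B\ge1$, the function class lies between the RKHS balls of radii $B$ and $\sqrt2B$ of the kernel $1+x^\top x'$. Here $\kappa\asymp e^{2B}$ and $\log(1/q)\asymp e^{-B/2}$. For $\epsilon\le ce^{-B}$, the number of rounds needed is thus
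$$d^{\,\Theta(\kappa^{1/4}\log(1/\epsilon))}.$$
The proof also shows that, with $\kappa=O(d^4)$, the regret can be linear for $\exp(cd/\log^2d)$ rounds.

**Convex Decision Sets.** The upper bound explores near the origin and extrapolates along rays. The extrapolation re-expands a Taylor series in a conformal variable, a classical method of analytic continuation (see Trefethen, 2020, on its conditioning).

**Proposition 9.** *Let $\mathcal X$ be a convex subset of the unit ball containing $0$. Let $f_t(x)=b_t+\theta_t^\top x$, where $b_t\in\mathbb R$, $|\theta_t^\top x|\le B$ on $\mathcal X$, and $\|\theta_t\|\le B'$ for some $B'\ge1$. For each integer $p\ge0$, there is $C=C(p,B)$ such that, for every $0<\delta\le1/(CB')$, some learner achieves*
$$\frac{\mathrm{Reg}_T}T\le\frac{2q^{p+1}}{1-q}+CB'^{\,2p+1}\sqrt\delta+C\delta^{-p-2}\sqrt{d^{p+1}/T}.$$

By John's theorem, every convex body has an affine image lying between the centered balls of radii $1/d$ and $1$. If $|f_t|\le1$ on the body, Proposition 9 applies with $B=2$ and $B'=d$. Hence, on every convex body, any fixed accuracy is reached in $\mathrm{poly}(d)$ rounds.

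**Non-Convex Decision Sets.** In linear bandits, a set is no harder than its convex hull, because the learner can randomize. With the logistic link, this fails.

**Theorem 10.** *For every large $d$, there is a finite set $\mathcal X\subset\mathbb R^d$ with the following property. Against linear functions satisfying $|f_t|\le1$ on $\mathcal X$, so that $\kappa<6$, the minimax regret is at least $T/100$ for all $T\le\exp(cd^{1/9})$.*

## 8 Conclusions

We have determined the cost of a non-linear link against an adversary in two regimes. For kernels with polynomial information gain, an analytic link costs a subpolynomial factor, whose logarithm we identified up to constants. In high dimension, the logistic link places $\kappa$ in the exponent of $d$.

Several questions remain open:

- Our lower bounds use the symmetry $\mu(-z)=1-\mu(z)$, so the exact rates for the Poisson link are unknown.
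- Theorem 7 does not cover $\beta=\beta^*$, and we do not claim that the exponent $1/9$ in Theorem 10 is optimal.
- The parameters in Theorem 10 have Euclidean norm growing with $d$. We do not know whether a fixed bound on that norm always allows constant accuracy in $\mathrm{poly}(d)$ rounds.

## Appendix A. A Lower Bound for Random Adversaries

All our lower bounds use the following standard change of measure, in the style of Auer et al. (2002).

**Lemma 11.** *Consider Bernoulli rewards with $\mu(0)=1/2$, and a function class containing $0$. Let $v$ be a random index, let $\mathsf P_v$ be distributions on the class, and set $g_v(x)=\mathbb E_{f\sim\mathsf P_v}[\mu(f(x))]-1/2$. Suppose that $\sup_xg_v(x)\ge\Delta>0$ for all $v$, and that*
$$\sup_x\mathbb E_v[g_v(x)^2]\le\min\{\Delta^2/16,\ 1/(8T)\}.$$
*Then the minimax regret is at least $\Delta T/8$.*

*Proof.* Draw $v$, and then draw the $f_t$ i.i.d. from the equal mixture of $\mathsf P_v$ and the zero function. Given $v$, the learner faces Bernoulli rewards with mean $1/2+g_v(x)/2$. Compare this with the null model, in which rewards are fair coins and $x_t$ is independent of $v$.

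Since $|g_v|\le1/2$, one round contributes relative entropy $-\frac12\log(1-g_v(x_t)^2)\le g_v(x_t)^2$. The relative entropy of the null model with respect to the true one is thus at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Under the null model, Markov's inequality gives $\Pr(g_v(x_t)>\Delta/2)\le1/4$. Under the true model, this probability is therefore at most $1/2$. On the complementary event, the mean reward of $x_t$ is suboptimal by at least $\Delta/4$. Summing over $t$ and using $\mathbb E\sup\ge\sup\mathbb E$ for the comparator proves the claim. ∎

## Appendix B. Proofs

### B.1 Proofs of Section 3

*Proof of Lemma 1.* For $r\ge1$, the zero subspace suffices. Let $r<1$. Select decisions one at a time, each with feature at distance more than $r$ from the span of the previous ones. After $m$ steps, their Gram matrix satisfies $\det K\ge r^{2m}$. Repeat each decision $\ell=\lceil4/r^2\rceil\le5/r^2$ times. Then
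$$m\log2\le\tfrac12\log\det(I+\ell K)\le\gamma_{m\ell}\le G(5m/r^2)^\alpha.$$
Hence $m\le n(r)$. The selection therefore stops, and its span is the required subspace.

Next, project an $r$-separated set onto the subspace obtained for $r/4$. The projections are $r/2$-separated and lie in the unit ball. A volume comparison bounds their number. ∎

*Proof of Lemma 2.* Cauchy's estimate gives $|a_j(b)|\le AR^{-j}$ for $b\in[-B,B]$. Since $|f(x)-f(c(x))|\le R/16$,
$$\mu(f(x))=\sum_{j\ge0}a_j\big(f(c(x))\big)\,\langle f/L,\psi(x)\rangle^j.$$
Let the component of $w$ with center $c$ and degree $j$ be $a_j(f(c))(f/L)^{\otimes j}$. Its norm is at most $A2^{-j}$, so $\|w\|^2\le\frac43MA^2$. ∎

### B.2 Proofs of Section 5

*Proof of Theorem 3.* Let $E_0=\{0\}$, and let $E_j$ be the sum of the subspaces given for $r=2^{-1},\dots,2^{-j}$. Let $P_j$ be the projection onto $F_j=E_j\cap E_{j-1}^\perp$. Then $\dim F_j\le D2^{ja}$. Every $\psi\in\Psi$ satisfies $\psi=\sum_{j\ge1}P_j\psi$ and $\|P_j\psi\|\le2^{1-j}$.

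**An Enclosing Ellipsoid.** Define
$$\rho_j=\min\{1/2,\ 8\delta^{-1/2}2^{-j(1-\delta)}\},\qquad\psi'=\sum_j\rho_j^{-1}P_j\psi.$$
Since $\sum_{j\ge1}4^{-j\delta}\le1/\delta$,
$$\|\psi'\|^2\le4\|\psi\|^2+\frac\delta{16}\sum_{j\ge1}4^{-j\delta}\le\frac18.$$
In particular, $\|\mathsf E(\psi')\|\le2$.

Choose an orthonormal basis of each $F_j$, and give its vectors the weight $\rho_j$. For a multi-index $\mathbf n$, let $\rho^{\mathbf n}$ be the corresponding product of weights. By (1), coordinate $\mathbf n$ of $\mathsf E(\psi)$ equals $\rho^{\mathbf n}$ times that of $\mathsf E(\psi')$. Hence $\mathsf E(\psi)$ lies within $2\epsilon$ of the span of the coordinates with $\rho^{\mathbf n}\ge\epsilon$.

**Counting Coordinates.** Let $\bar a=a(1+\delta)/(1-\delta)$, so that $a\le\bar a\le a(1+4\delta)$. Since $\rho_j\le1/2$, the number of these coordinates is at most
$$\sum_{\mathbf n}(\rho^{\mathbf n}/\epsilon)^{\bar a}=\epsilon^{-\bar a}\prod_j(1-\rho_j^{\bar a})^{-\dim F_j}\le\epsilon^{-\bar a}\exp\Big(\frac D{1-2^{-a}}\sum_j2^{ja}\rho_j^{\bar a}\Big).$$
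Finally,
$$\sum_j2^{ja}\rho_j^{\bar a}\le8^{3a}\,\delta^{-a/2}\,\delta^{-2a\delta}\sum_{j\ge1}2^{-ja\delta}\le C_a\delta^{-1-a/2},$$
because $\delta^{-\delta}$ is bounded. ∎

### B.3 Proofs of Section 6

*Proof of Lemma 4.* We may project $w_t$ onto the span of the features. By Jensen's inequality, $|g_t|\le A$. The claim is therefore trivial unless $W\epsilon\le A$ and $\xi=4\eta AN\le1/2$, which we assume.

**Design.** For any $\pi$, flatness implies that the eigenvalues of $\Sigma_\pi$ beyond the $\lfloor N\rfloor$ largest sum to at most $\epsilon^2$. Therefore,
$$\operatorname{tr}(\Sigma_\pi V_\pi^{-1})\le N+\epsilon^2/\lambda=2N.\tag{5}$$
First-order optimality of $\pi_0$ gives $\|\Phi(x)\|^2_{V_{\pi_0}^{-1}}\le\operatorname{tr}(\Sigma_{\pi_0}V_{\pi_0}^{-1})$ for all $x$. Since $V_t\succeq\xi V_{\pi_0}$, we get $\|\Phi(x)\|^2_{V_t^{-1}}\le2N/\xi$. Writing $\ell_t(x)=\langle\Phi(x),V_t^{-1}\Phi(x_t)\rangle$, it follows that
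$$\eta|\ell_t(x)|\le\frac1{2A},\qquad\eta u_t(x)\le\eta A\sqrt{2/\xi}\le1.\tag{6}$$

**Bias and Variance.** Let $\mathbb E_t$ denote expectation given the past. We have
$$\mathbb E_t[\ell_t(x)y_t]=g_t(x)-\lambda\langle\Phi(x),V_t^{-1}w_t\rangle.$$
The last term has modulus at most $u_t(x)$, by the Cauchy–Schwarz inequality. Thus $g_t\le\mathbb E_t\widehat g_t\le g_t+2u_t$. From $\nu_t\le2\pi_t$ and (5),
$$\langle\nu_t,u_t^2\rangle\le4W^2\epsilon^2,\qquad\mathbb E_t\langle\nu_t,\ell_t^2\rangle\le2\operatorname{tr}\big((\Sigma_{\pi_t}V_t^{-1})^2\big)\le4N.$$
The moment assumption gives $\mathbb E_t[y_t^2e^{|y_t|/(2A)}\mid x_t]\le CA^2$. Together with (6), this yields $\mathbb E_t\langle\nu_t,\widehat g_t^{\,2}e^{\eta|\widehat g_t|}\rangle\le CA^2N$.

**Conclusion.** The potential argument for exponential weights, with $e^z\le1+z+z^2e^{|z|}$, gives for every $x$
$$\sum_t\big(\widehat g_t(x)-\langle\nu_t,\widehat g_t\rangle\big)\le\frac{\log|\mathcal X|}\eta+\eta\sum_t\langle\nu_t,\widehat g_t^{\,2}e^{\eta|\widehat g_t|}\rangle.$$
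Take expectations and use $\langle\nu_t-\pi_t,g_t\rangle\le2A\xi$. The regret is at most
$$\eta^{-1}\log|\mathcal X|+C\eta A^2NT+4W\epsilon T+2A\xi T,$$
and substituting $\eta$ and $\xi$ proves the lemma. ∎

*Proof of Theorem 5.* Apply Lemma 1 with radius $r/(2L)$. It shows that $\psi(\mathcal X)$ satisfies the hypothesis of Theorem 3 with $D=C_\alpha\Lambda^{1/(1-\alpha)}$. Hence $\Phi(\mathcal X)$ is $(MN,2\epsilon)$-flat, with $N$ as in that theorem.

By Lemma 2, we may apply Lemma 4 with these parameters and $W=2A\sqrt M$. Choose $\epsilon=T^{-(1-\alpha)/2}$, so that $\epsilon^{-a}=T^\alpha$. Since $1+a/2=1/(1-\alpha)$, we obtain (4).

For the second claim, take $\delta=(\Lambda\log T)^{1/(2-\alpha)}/\log T$. Then
$$\delta\log T=(\Lambda/\delta)^{1/(1-\alpha)}=(\Lambda\log T)^{1/(2-\alpha)}.$$
For large $T$, we have $\delta\le1/2$, and by (2) the factor $CA\sqrt M$ is absorbed. ∎

**A Parity Construction.** As in Han et al. (2021), we hide an unstructured bandit inside a combinatorial one. Here we need explicit gaps and a controlled information gain.

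Fix integers $j_0\ge0$ and $J,m\ge1$. For each *scale* $j\in\{j_0+1,\dots,j_0+J\}$, take $m$ *groups* of $2^j$ vectors, with all vectors of all groups orthonormal. There are $p=mJ$ groups in total. A group $l$ of scale $j$ has weight $r_l=c_0(m2^j)^{-s}/\sqrt m$. A decision $x$ selects one vector $e_{x_l}$ from each group, and
$$\phi(x)=\sum_{l=1}^pr_le_{x_l},\qquad|\mathcal X|=\prod_j2^{jm}.$$

Scale $j$ has dimension $n_j=m2^j$ and carries squared norm $c_0^2n_j^{-2s}$. Hadamard's inequality, concavity and the identity $2s+1=1/\alpha$ give
$$2\gamma_t\le\sum_jn_j\log\big(1+tc_0^2n_j^{-1/\alpha}\big)\le C_\alpha(tc_0^2)^\alpha.$$
The last step holds because $y\log(1+y^{-1/\alpha})$ has uniformly bounded sums along geometric progressions of ratio 2. We set $c_0=(G/C_\alpha)^{1/(2\alpha)}$, so that Assumption 2 holds. Moreover, $\|\phi(x)\|\le1$ as soon as $m2^{j_0}$ is large.

Suppose that $\mu-1/2$ is odd. For $v\in\mathcal X$, let $\mathsf P_v$ be the law of
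$$f=\pm\Big(\prod_l\varepsilon_l\Big)\frac B{\sqrt p}\sum_l\varepsilon_le_{v_l},$$
where the $\varepsilon_l$ are independent uniform signs and the leading sign is deterministic. Then $\|f\|\le B$. With $z_l=Br_l/\sqrt p$,
$$g_v(x)=\pm\,\mathbb E\Big[\Big(\prod_l\varepsilon_l\Big)\,\mu\Big(\sum_l\varepsilon_lz_l\mathbb 1\{x_l=v_l\}\Big)\Big].$$
If $x_l\ne v_l$ for some $l$, averaging over $\varepsilon_l$ gives zero. For the right leading sign, we thus have
$$g_v(x)=\Delta\,\mathbb 1\{x=v\},\qquad\Delta=\Big|\mathbb E\Big[\Big(\prod_l\varepsilon_l\Big)\,\mu\Big(\sum_l\varepsilon_lz_l\Big)\Big]\Big|.\tag{7}$$

*Proof of Theorem 6.* The upper bound is Theorem 5. For the lower bound, we use the parity construction. Below, $\asymp$ hides factors depending only on $\alpha$, and $T$ is large.

**Parameters.** For large odd $J$, let $m$ be the largest odd integer with
$$Bc_0\sqrt J\,m^{-s}/(4e)\ge e^{2s+1}.\tag{8}$$
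Then $p=mJ\asymp(GB^{2\alpha}J)^{1/(1-\alpha)}$. Take the largest odd $J$ with $2pJ\le\alpha\log T$. Then $pJ\asymp\log T$, and hence
$$p\asymp(GB^{2\alpha}\log T)^{1/(2-\alpha)}.$$
We have $\log|\mathcal X|=p\,(j_0+(J+1)/2)\log2$. Let $j_0$ be minimal such that $\log|\mathcal X|\ge\alpha\log T+p$. Then $j_0>J$, and
$$T^\alpha e^p\le|\mathcal X|\le T^\alpha e^{2p}\le T.\tag{9}$$

**The Gap.** Let the $U_l$ be independent and uniform on $[-1,1]$. Applying the fundamental theorem of calculus in each variable of (7) gives
$$\Delta=\Big(\prod_lz_l\Big)\,\Big|\mathbb E\,\sigma^{(p)}\Big(\sum_lU_lz_l\Big)\Big|.$$
Here $p$ is odd and $\sum_lz_l\le pBc_02^{-sJ}=o(1/p)$. By Lemma 12(iii), the second factor is at least $p!\,\pi^{-p-1}\ge(p/(4e))^p$. Moreover,
$$\prod_lz_l=(Bc_0)^p(pm)^{-p/2}m^{-sp}|\mathcal X|^{-s}.$$
Using (8), (9) and $s\alpha=(1-\alpha)/2$, we find
$$\Delta\ge e^{(2s+1)p}|\mathcal X|^{-s}\ge e^p\,T^{-(1-\alpha)/2}.$$

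**Conclusion.** Mix $\mathsf P_v$ with the zero function to reduce the gap to $\Delta'=\frac13e^{p/2}T^{-(1-\alpha)/2}$. For uniform $v$, we have $\mathbb E_v[g_v(x)^2]=\Delta'^2/|\mathcal X|\le1/(9T)$, and $|\mathcal X|\ge16$. Lemma 11 gives regret at least $T^{(1+\alpha)/2}e^{p/2}/24$. ∎

*Proof of Theorem 7.* Note that $\beta^*=1+s$.

**Part 1.** Let $\mu_T$ be obtained from $\mu$ by discarding the frequencies $|\omega|>(2\log T)^\beta$. Then $|\mu-\mu_T|=O(T^{-2})$ on $\mathbb R$. By coupling the Bernoulli rewards, replacing $\mu$ with $\mu_T$ changes the regret of any learner by $O(1)$.

Let $R=(2\log T)^{1-\beta}$. The retained frequencies satisfy $R|\omega|\le|\omega|^{1/\beta}$. Hence $\mu_T$ satisfies Assumption 3 with this $R$ and with $A$ independent of $T$. Now $\Lambda^{1/(1-\alpha)}=O((\log T)^{a(\beta-1)})$, and $a(\beta-1)<1$. For fixed $\delta$, both $M$ and the exponential factor in (4) are therefore $T^{o(1)}$. Since $\delta$ is arbitrary, the claim follows.

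**Part 2.** Let
$$\mu(z)=\frac12+\frac z4+c_\beta\sum_{h\ge1}e^{-2\cdot2^{h/\beta}}\sin(2^hz).$$
For small $c_\beta$, this link has all the stated properties. Use the parity construction with $j_0=0$, $J=1$, and $m=p$ the least odd integer with $2^p\ge16T$. Then $|\mathcal X|=2^p\le T^2$ for large $T$.

All the $z_l$ are equal. Scale $f$ by a factor in $(1/2,1]$ so that their common value is $z=\pi2^{-h_0-1}$ for an integer $h_0$. Then $2^{h_0}=O(p^{1+s})$, and (7) becomes
$$\Delta=c_\beta\Big|\sum_{h\ge1}e^{-2\cdot2^{h/\beta}}\sin^p(2^hz)\Big|.$$
The terms with $h>h_0$ vanish, those with $h<h_0$ are positive, and $\sin(2^{h_0}z)=1$. Therefore $\Delta\ge c_\beta\exp(-O(p^{(1+s)/\beta}))=T^{-o(1)}$. Lemma 11 applies with uniform $v$, since $\mathbb E_v[g_v(x)^2]=\Delta^22^{-p}$. ∎

### B.4 Proofs of Section 7

*Proof of Proposition 9.* In this proof, $C$ depends on $p$ and $B$.

**Extrapolation.** For $|\omega|<1$, let $z(\omega)=(4/B)\operatorname{artanh}\omega$. Then $z(0)=0$, $z(q)=1$, and $|\operatorname{Im}z(\omega)|<\pi/B$. Let $b\in\mathbb R$ and $y\in[-B,B]$. By Lemma 12(iv), the Taylor coefficients of $\omega\mapsto\sigma(b+yz(\omega))$ are bounded by 1. Truncating at degree $p$ and evaluating at $\omega=q$ gives
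$$\Big|\sigma(b+y)-\sum_{j=0}^pc_ja_j(b)y^j\Big|\le\frac{q^{p+1}}{1-q}.\tag{10}$$
Here $c_j$ is the value at $q$ of the degree-$p$ Taylor polynomial of $z(\omega)^j$. It does not depend on $b$ or $y$.

**An Observable Surrogate.** Solve the Vandermonde system $\sum_{l=0}^p\lambda_l(l\delta)^j=c_j$ for $0\le j\le p$. Its solution satisfies $\sum_l|\lambda_l|\le C\delta^{-p}$. With $m_j=\sum_l\lambda_l(l\delta)^j$, define
$$g_t(x)=\sum_l\lambda_l\,\sigma(f_t(l\delta x))=\sum_{j\ge0}m_ja_j(b_t)(\theta_t^\top x)^j.$$
For $\delta\le1/(CB')$, we have $\sum_{j>p}|m_j|B'^{\,j}\le\vartheta$, where $\vartheta=C\delta B'^{\,p+1}$. Since $|a_j(b)|\le1$, inequality (10) shows that $|g_t-\sigma\circ f_t|\le q^{p+1}/(1-q)+\vartheta$ on $\mathcal X$.

Let $\Phi(x)$ have components $x^{\otimes j}$ for $j\le p$, and $(|m_j|B'^{\,j})^{1/2}x^{\otimes j}$ for $j>p$. Then $g_t=\langle w_t,\Phi\rangle$ with $\|w_t\|\le CB'^{\,p}$. Moreover, $\Phi(\mathcal X)$ is $((p+1)d^p,\sqrt\vartheta)$-flat.

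**The Learner.** Run Algorithm 1 with these features on a $\delta$-net of $\mathcal X$ with at most $(3/\delta)^d$ points. When the algorithm proposes $x_t$:

- With probability $1-\delta$, play $x_t$ and feed back $0$.
- Otherwise, draw $l$ uniformly from $\{0,\dots,p\}$, play $l\delta x_t\in\mathcal X$, and feed back the reward times $(p+1)\lambda_l/\delta$.

The feedback has mean $g_t(x_t)$ and modulus at most $C\delta^{-p-1}$. By Lemma 4, the average regret for the surrogates is at most
$$C\delta^{-p-2}\sqrt{d^{p+1}/T}+CB'^{\,p}\sqrt\vartheta.$$
Exploration adds at most $\delta$, the net adds at most $B'\delta$, and the surrogate error is paid twice. ∎

*Proof of Theorem 8.* The upper bound is trivial for $\tau\le1$. Otherwise, apply Proposition 9 with $p=\lceil\tau\rceil-2$ and $B'=\max\{1,B\}$. Since $\tau-1\le p+1<\tau$, it suffices to let $d\to\infty$ and then $\delta\to0$.

For the lower bound, we use the duality between moment matching and polynomial approximation, as in Lepski et al. (1999). Fix $n\ge1$ and $y_0\in(0,1)$ with $y_0\le\tanh(B_0/2)$. For $y\in[-y_0,y_0]$, the addition formula for $\tanh$ gives
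$$2\sigma_0(2\operatorname{artanh}y+Bz)=F_w(y),\qquad F_w(y)=\frac{y+w}{1+yw},\qquad w=\tanh(Bz/2).$$
Let $\mathcal E(w)$ be the error of best uniform approximation of $F_w$ on $[-y_0,y_0]$ by polynomials of degree at most $n$. We have $\mathcal E(0)=0$. For $w\ne0$, write $F_w(y)=w^{-1}-w^{-1}(1-w^2)/(1+yw)$. Fact (a) of Appendix C then yields
$$\mathcal E(w)=\frac{y_0(1-w^2)}{1-y_0^2w^2}\,Q(y_0|w|)^n,\qquad Q(u)=\frac u{1+\sqrt{1-u^2}}.\tag{11}$$
The function $Q$ is increasing, and $Q(\tanh u)=\tanh(u/2)$.

**The Adversary.** Let $w_1=\tanh(B/2)$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-y_0,y_0]$ of total variation 1 that annihilates polynomials of degree at most $n$ and satisfies $\int F_{w_1}d\nu=\mathcal E(w_1)$. For a unit vector $v$, draw $y\sim|\nu|$ and let
$$f(x)=\frac{d\nu}{d|\nu|}(y)\,\big(2\operatorname{artanh}y+Bv^\top x\big).$$
Since $\sigma_0$ is odd, $g_v(x)=\frac12\int F_w\,d\nu$ with $w=\tanh(Bv^\top x/2)$. Hence $g_v(v)=\Delta$, where $\Delta=\mathcal E(w_1)/2$. By (11),
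$$|g_v(x)|\le\tfrac12\mathcal E(w)\le\tfrac12\big(B|v^\top x|/4\big)^n.$$
For $v$ uniform on the sphere, $\mathbb E(v^\top x)^{2n}\le(2n-1)!!/d^n\le(n/d)^n$. Lemma 11 therefore gives regret at least $\Delta T/8$ whenever
$$\frac14\Big(\frac{B^2n}{16d}\Big)^n\le\min\Big\{\frac{\Delta^2}{16},\frac1{8T}\Big\}.\tag{12}$$

**Evaluation.** With $n=\lfloor\tau\rfloor+1$, condition (12) holds for large $d$.

- If $B_0=\infty$, let $y_0\uparrow1$ after $d\to\infty$. Then $\Delta\to q^n/2\ge q^{\tau+1}/2$.
- If $B_0\ge B$, take $y_0=w_1$. Since $Q(u^2)\ge Q(u)^2$ and $w_1\ge q$, we get $\Delta\ge q^{2n+1}/4\ge q^{2\tau+3}/4$.

This proves the theorem.

For the last claim following its statement, take $B_0=B=2\log n$ and $d=\lceil B^2n\rceil$. Then $q=(n-1)/(n+1)$, so $\Delta\ge c$, while $\kappa=O(n^4)$. For large $n$, condition (12) holds for all $T\le16^n/2$. ∎

*Proof of Theorem 10.* The polynomial $z-z^3$ is invertible near $0$ and vanishes at $1$. The adversary uses it to cancel the signal at every decision except one.

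**Decision Set.** Let $p$ be large, $\delta=1/(60p)$, and $n=\lceil4p/\delta^2\rceil$. By Hoeffding's inequality for random sign vectors, $\mathbb R^n$ contains $2^p$ unit vectors with pairwise inner products in $[-\delta,\delta]$. Each such vector $u$ gives a decision $x=(u,u^{\otimes3})$. The dimension is $n+n^3=O(p^9)$, so we can take $p\asymp d^{1/9}$ and pad with zeros.

Fix one of these vectors $v$. Both $z=v^\top u$ and $h=z-z^3$ are linear functions of $x$. On $\mathcal X$, they satisfy $|z|\le1$ and $|h|\le\delta$.

**A Canceling Mixture.** By Rouché's theorem, for $|h|\le1/3$ the equation $\zeta-\zeta^3=h$ has a unique root $\zeta(h)$ in $\{|\zeta|<1/2\}$. This root is odd and holomorphic in $h$. Since $|\sigma_0|\le1$ on that disc,
$$\sigma_0(\zeta(h))=\sum_{j\text{ odd}}c_jh^j,\qquad|c_j|\le3^j.$$
For odd $j\le p$, let $m_j=\delta^jc_j/a_j(0)$, and for even $j\le p$, let $m_j=0$. Lemma 12(ii) gives $|m_j|\le(15\delta)^j=(4p)^{-j}$.

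By Fact (b), the functional $\sum_{j\le p}P_jy^j\mapsto\sum_jm_jP_j$ has norm at most $e\sum_{j\ge1}4^{-j}<1$ for the uniform norm on $[-1,1]$. By the Hahn–Banach theorem, some signed measure $\nu$ on $[-1,1]$ of total variation at most 1 has moments $m_0,\dots,m_p$. For $|h|\le\delta$, the terms of degree at most $p$ cancel, and
$$\Big|\int\sigma_0(yh/\delta)\,\nu(dy)-\sigma_0(\zeta(h))\Big|\le\sum_{j>p}\big(\pi^{-j}+(3\delta)^j\big)\le3^{-p}.\tag{13}$$

**The Adversary.** With probability $1/2$, let $f=z$. Otherwise, draw $y$ from $|\nu|$ and let $f=-\frac{d\nu}{d|\nu|}(y)\,yh/\delta$, using $f=0$ for any missing mass. In all cases, $|f|\le1$ on $\mathcal X$, and
$$g_v(x)=\frac12\Big(\sigma_0(z)-\int\sigma_0(yh/\delta)\,\nu(dy)\Big).$$
At $u=v$, we have $z=1$ and $h=0$, so $g_v$ equals $\Delta=\sigma_0(1)/2>0.11$. At $u\ne v$, we have $z=\zeta(h)$, and (13) gives $|g_v|\le3^{-p}$. For uniform $v$, it follows that $\mathbb E_v[g_v(x)^2]\le2^{-p}$. Lemma 11 gives regret at least $\Delta T/8\ge T/100$ for all $T\le2^p/8$. ∎

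## Appendix C. Technical Lemmas

We use three classical facts. For the first two, see Achieser (1956).

- **(a) Chebyshev.** For $c>1$, the error of best uniform approximation of $1/(y-c)$ on $[-1,1]$ by polynomials of degree at most $n$ is $(c-\sqrt{c^2-1})^n/(c^2-1)$.
- **(b) Bernstein.** If $P$ has degree at most $p$ and $|P|\le1$ on $[-1,1]$, then $|P(z)|\le(|z|+\sqrt{1+|z|^2})^p\le e^{p|z|}$ on $\mathbb C$. By Cauchy's estimate on $|z|=1/p$, its coefficients satisfy $|P_j|\le ep^j$.
- **(c) Carathéodory.** If $F=\sum_jF_j\omega^j$ is holomorphic on the unit disc and $\operatorname{Im}F$ has constant sign, then $|F_j|\le2|\operatorname{Im}F_0|$ for $j\ge1$.

**Lemma 12.** *For the logistic link, the following hold.*

- *(i) $|\sigma(\zeta)|\le1$ when $|\operatorname{Im}\zeta|\le\pi/2$. Hence $|a_j(b)|\le1$ for all real $b$.*
- *(ii) For odd $j$, we have $2\pi^{-j-1}\le|a_j(0)|\le\pi^{-j}$.*
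- *(iii) If $b_p=o(1/p)$, then for all large odd $p$, the function $a_p$ has constant sign and modulus at least $\pi^{-p-1}$ on $[-b_p,b_p]$.*
- *(iv) If $\zeta$ is holomorphic on the unit disc, $\zeta(0)$ is real and $|\operatorname{Im}\zeta|<\pi$, then all Taylor coefficients of $\sigma\circ\zeta$ have modulus at most 1.*

*Proof.* For (i), note that $\operatorname{Re}(1+e^{-\zeta})\ge1$, and apply Cauchy's estimate.

For $j\ge1$, the partial fraction expansion of $\sigma$ gives
$$a_j(b)=(-1)^j\sum_{l\in2\mathbb Z+1}(b-i\pi l)^{-j-1}.$$
For odd $j$ and $b=0$, all terms have the same sign. This proves (ii), since $1+3^{-2}+5^{-2}+\dots=\pi^2/8$.

In (iii), the terms $l=\pm1$ sum to $2(i\pi)^{-p-1}\operatorname{Re}[(1+ib/\pi)^{-p-1}]=(2+o(1))(i\pi)^{-p-1}$, uniformly in $b$. The other terms total $O((3\pi)^{-p})$.

For (iv), let $Y=e^{\zeta/2}$, which has positive real part. Then
$$\sigma\circ\zeta=1-\frac12\Big(\frac1{1+iY}+\frac1{1-iY}\Big).$$
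Each fraction has imaginary part of constant sign, and at the origin its modulus is $Y(0)/(1+Y(0)^2)\le1/2$. Fact (c) completes the proof. ∎
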